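\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\p{{\mathbb P}}
\def\eps{\varepsilon}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\def\EndExample{\hfill {\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}

\title{{\sc Symmetric Submodular Functions:\\ Noisy Minimization with Near-Linear Query Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Splitting $n$ variables into two groups that interact as little as possible amounts to minimizing a symmetric submodular function. In learning problems, the values of this function are only estimated. For the best additive split of a black-box function, Bogdanov and Wang gave an algorithm with $\widetilde O(n^5/\eps^2)$ queries and additive error $\eps$, and they asked whether near-linear cost is possible with an approximate oracle. We show that it is, for every bounded symmetric submodular function. With unbiased noise, $\widetilde O(n/\eps^2+1/\eps^6)$ queries suffice. This is optimal up to logarithms for $n\ge\eps^{-4}$, whereas general submodular minimization needs $\Omega(n^2/\eps^2)$ queries. With worst-case oracle errors, $O(n\log(1/\eps))+\widetilde O(1/\eps^4)$ queries suffice, and the required precision of the oracle does not depend on $n$.
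\end{abstract}

\section{Introduction}

Symmetric submodular functions measure what is lost when a collection of variables is divided into two groups. They are minimized in clustering, see Narasimhan et al.~\cite{NJB}, in structure learning for graphical models, see Narasimhan--Bilmes \cite{NB}, and in the search for additive decompositions of a black-box function, see Bogdanov--Wang \cite{BW}. Cut functions of graphs and hypergraphs are the classical examples.

Let $V=\{1,\ldots,n\}$ with $n\ge2$, and consider a set function $f:2^V\to\R$ with the following properties:
\begin{itemize}
\item[(A1)] {\em Normalization:} $f(\emptyset)=0$ and $0\le f(S)\le1$ for all $S\subseteq V$.
\item[(A2)] {\em Symmetry:} $f(S)=f(V\setminus S)$ for all $S\subseteq V$.
\item[(A3)] {\em Submodularity:} $f(S)+f(U)\ge f(S\cap U)+f(S\cup U)$ for all $S,U\subseteq V$.
\end{itemize}
We write $A+u=A\cup\{u\}$, and $f(u|A)=f(A+u)-f(A)$ for the marginal contribution of $u\notin A$. By (A3), this contribution is non-increasing in $A$. A {\it cut} is a set $\emptyset\ne S\subsetneq V$, and we put
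\begin{equation*}
\lambda=\min_{\emptyset\ne S\subsetneq V}f(S)\qquad\text{and}\qquad d=\min_{u\in V}f(\{u\}).
\end{equation*}
The task is to find an {\it $\eps$-optimal cut}, that is, a cut $S$ with $f(S)\le\lambda+\eps$. Throughout, $0<\eps\le1/2$, and $\widetilde O(\cdot)$ hides powers of the logarithms of the parameters appearing in its argument.

\medskip

Queyranne \cite{Queyranne} finds an optimal cut from $O(n^3)$ exact values of $f$. In the applications above, exact values are not available because $f(S)$ is a population quantity. There are two standard ways of modeling this.

\paragraph{Approximate oracle} A call at $S$ returns $\widetilde f(S)$, where $\widetilde f$ is an arbitrary fixed function with $|\widetilde f-f|\le\delta$. It need not be symmetric or submodular. Narasimhan--Bilmes \cite{NB} show that Queyranne's algorithm then has an error of order $n\delta$. Thus, the precision required by this analysis increases with the dimension.

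\paragraph{Noisy oracle} A call at $S$ returns an independent draw from a distribution, depending only on $S$, that has mean $f(S)$ and variance at most 1. Ito \cite{Ito} studies the minimization of general submodular functions from bounded responses of this kind. He shows that $O(n^3/\eps^2)$ calls are sufficient and that $\Omega(n^2/\eps^2)$ calls are necessary. His algorithm can be combined with isolating cuts, see Li--Panigrahi \cite{LP}, Chekuri--Quanrud \cite{CQ} and Mukhopadhyay--Nanongkai \cite{MN}, to find an $\eps$-optimal cut with $\widetilde O(n^3/\eps^2)$ calls. We take this combination as the benchmark.

\medskip

Bogdanov--Wang \cite[Theorem 2]{BW} meet this problem when they approximate a function of $n$ variables, in mean square, by a sum of two functions of disjoint groups of variables. Their algorithm takes time $\widetilde O(n^5/\eps^2)$. They point out that the minimum cut of a graph can be found with $\widetilde O(n)$ exact cut queries, see Rubinstein et al.~\cite{RSW}, and they leave open whether comparable efficiency is attainable with an approximate oracle \cite[footnote in Section 1]{BW}. By Ito's lower bound, this cannot be achieved by improving the algorithm for general submodular functions.

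\paragraph{Contributions}
We answer this question affirmatively.
(1) We reduce the problem on $n$ elements to $O(1/\eps)$ problems on $O(\eps^{-1}\log(1/\eps))$ elements each. The reduction reads $O(n\log(1/\eps))+\widetilde O(\eps^{-3})$ approximate values, all at sets of size $O(1/\eps)$.
(2) For the approximate oracle, this yields an $\eps$-optimal cut from $O(n\log(1/\eps))+\widetilde O(\eps^{-4})$ calls, with a tolerance $\delta$ of order $\eps^2/\log(1/\eps)$, whatever the dimension.
(3) For the noisy oracle, it yields an $\eps$-optimal cut from $\widetilde O(n/\eps^2+\eps^{-6})$ calls.
(4) The same bound holds for the problem of Bogdanov--Wang, and we prove a lower bound of $\Omega(n/\eps^2)$ for it. Hence the query complexity of their problem, and that of the noisy oracle problem, is $n/\eps^2$ up to logarithms for all $n\ge\eps^{-4}$. For smaller $n$ we do not determine the complexity.

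\medskip

Two lines of work on exact oracles are close to ours. First, Axelrod et al.~\cite{ALS} minimize a general bounded submodular function up to error $\eps$ with $\widetilde O(n/\eps^2)$ exact values, and isolating cuts carry this over to our problem. For large $n$, contribution (2) improves on this bound even if $\delta=0$.

Second, Kawarabayashi--Thorup \cite{KT} contract a simple graph to a smaller one while keeping all minimum cuts that are not singletons, and Rubinstein et al.~\cite{RSW} use contractions of this kind with cut queries. We follow the same plan of treating singletons separately. Their constructions work with the edges of the graph. A symmetric submodular function has no edges to sample, and we work with marginal contributions instead.

\bigskip

{\bf Organization.} Section \ref{sec interactions} gives two inequalities on interactions across a cut. Section \ref{sec contraction} turns them into the reduction, and Section \ref{sec queries} derives the query bounds. Section \ref{sec additive} treats additive decompositions and the lower bound. Section \ref{sec conclusions} summarizes. The longer proofs are collected in the appendix.

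\section{Interactions across a cut}
\label{sec interactions}

\subsection{The pairing inequality}

Fix a cut $S$. We say that $S$ {\it separates} two elements if it contains exactly one of them. The interaction across $S$ that is visible inside a set $U\subseteq V$ is
\begin{equation*}
J_S(U)=f(U\cap S)+f(U\setminus S)-f(U).
\end{equation*}
Denote by $S_u\in\{S,V\setminus S\}$ the side that contains $u$. For $u\notin U$ we have
\begin{equation}\label{increment}
J_S(U+u)-J_S(U)=f(u|U\cap S_u)-f(u|U)~\ge~0.
\end{equation}
Thus, $J_S$ increases from $J_S(\emptyset)=0$ to $J_S(V)=2f(S)$. For our purpose, the bound $J_S(U)\le2f(S)$ is too weak by a factor of 2. This factor is recovered by pairing $U$ with its complement.

\begin{prop}\label{prop pairing}
For disjoint sets $U,U'\subseteq V$ we have
\begin{equation*}
J_S(U)+J_S(U')\le2f(S).
\end{equation*}
In particular, any two sets on which $J_S$ exceeds $f(S)$ intersect.
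\end{prop}

{\bf Proof.} By monotonicity we may take $U'=V\setminus U$. Using (A2), the left-hand side equals
\begin{equation*}
\big[f(S\cap U)+f(S\cup U)-f(U)\big]+\big[f(S\cap U')+f(S\cup U')-f(U')\big],
\end{equation*}
and each bracket is at most $f(S)$ by (A3).
\EndProof

\medskip

Consequently, a small random sample rarely sees more interaction than $f(S)$. We need this to remain true when one further element is added to the sample. Call $u\in V$ a {\it witness} for $R\subseteq V$ if $J_S(R\cup\{u\})>f(S)$.

\begin{cor}\label{cor sample}
Let $R$ be a uniformly random subset of size $m$ of a set $W\subseteq V$ of size $N$, where $1\le m\le N$. The probability that $R$ has two or more witnesses is at most $10m/N$.
\end{cor}

\subsection{Greedy sequences}

The second inequality goes in the opposite direction. Suppose a sequence is built by always appending an element of nearly minimal marginal contribution. If an element has a small contribution to this sequence, then any cut that separates it from the last member shows a large interaction.

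\begin{prop}\label{prop greedy}
Let $v_1,\ldots,v_k,u$ be distinct elements, $k\ge1$. Set $P_j=\{v_1,\ldots,v_j\}$, $P_0=\emptyset$ and $a_j=f(v_j|P_{j-1})$. Assume that for some $\eta,\eta'\ge0$
\begin{eqnarray*}
f(v_\ell|P_{j-1})&\ge&a_j-\eta\qquad\text{ for all $1\le j<\ell\le k$,}\\
f(u|P_{j-1})&\ge&a_j-\eta'\qquad\text{for all $1\le j\le k$.}
\end{eqnarray*}
If $S$ separates $u$ from $v_k$, then
\begin{equation*}
J_S(P_k+u)~\ge~d-f(u|P_k)-(k-1)\eta-\eta'.
\end{equation*}
\end{prop}

The proof adapts the induction used for maximum adjacency orderings, see Nagamochi--Ibaraki \cite{NI}, Stoer--Wagner \cite{SW} and Queyranne \cite{Queyranne}. Queyranne's algorithm orders all of $V$ and merges the last two elements, so errors add up over $n$ steps. Proposition \ref{prop pairing} lets us stop as soon as the marginal contributions are close to zero. By (A1), this happens after $O(1/\eps)$ steps.

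\section{Sampling contraction}
\label{sec contraction}

If $d<\lambda+\eps$, the best singleton is an $\eps$-optimal cut. The reduction is designed for the remaining case
\begin{equation}\label{gap}
\lambda\le d-\eps.
\end{equation}
The algorithm needs to know neither $\lambda$ nor $d$, nor whether \eqref{gap} holds. Set
\begin{equation*}
r=\lceil12/\eps\rceil,\qquad\gamma=1/r,\qquad L=\lceil4\log_2r\rceil+2,\qquad N_0=800\,rL.
\end{equation*}
In this section, $f$ is accessed through two arbitrary fixed set functions, a {\it coarse table} $\bar f$ with $|\bar f-f|\le\gamma/2$ and a {\it fine table} $\widehat f$ with $|\widehat f-f|\le\gamma^2/4$. Their marginal contributions satisfy
\begin{equation}\label{tables}
\left|\bar f(u|A)-f(u|A)\right|\le\gamma\qquad\text{and}\qquad
\big|\widehat f(u|A)-f(u|A)\big|\le\gamma^2/2.
\end{equation}
Fine entries are expensive under noise, and we read few of them.

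The algorithm works in phases. It maintains the set $W$ of elements not yet placed in a block, starting from $W=V$. We describe one phase, with $N=|W|>N_0$.

\subsection{Leaders and labels}

{\bf Step 1 (leaders).} Draw a uniformly random subset $R\subseteq W$ of size $m=4r+\lfloor N/r^3\rfloor$. Put $P_0=\emptyset$ and $A_0=R$. For $j=1,2,\ldots$ form the active set
\begin{equation*}
A_j=\left\{u\in A_{j-1}\setminus P_{j-1}:~\widehat f(u|P_{j-1})>2\gamma\right\}.
\end{equation*}
If $A_j$ is empty, stop and put $K=j-1$. Otherwise let $v_j$ minimize $\widehat f(u|P_{j-1})$ over $u\in A_j$, with ties broken by the smallest index, and put $P_j=P_{j-1}+v_j$. The elements $v_1,\ldots,v_K$ are the {\it leaders}. If $K=0$, the phase ends without any change.

\medskip

Each leader has a true marginal contribution larger than $\gamma$, and these contributions sum to $f(P_K)\le1$. Therefore $K\le r$.

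\medskip

{\bf Step 2 (labels).} The {\it label} $\kappa(u)\in\{1,\ldots,K\}$ of $u\in W\setminus P_K$ is found by bisection. Start from $(k_-,k_+)=(0,K)$. While $k_+-k_->1$, take $j=\lfloor(k_-+k_+)/2\rfloor$, and set $k_+=j$ if $\bar f(u|P_j)\le4\gamma$, and $k_-=j$ otherwise. Finally, $\kappa(u)=k_+$.

\medskip

The label is a guess for a leader that lies on the same side of an optimal cut as $u$. We call $u\in W\setminus P_K$ {\it certified} if, for $k=\kappa(u)$,
\begin{equation}\label{certified}
\bar f(u|P_k)\le4\gamma\qquad\text{and}\qquad
\bar f(u|P_{j-1})\ge\widehat f(v_j|P_{j-1})-2\gamma\quad\text{for all $1\le j\le k$.}
\end{equation}
Proposition \ref{prop greedy} applies to certified elements. However, checking \eqref{certified} takes up to $O(r)$ entries, which is too many to spend on each element of $W$.

\subsection{Cores}

We check \eqref{certified} only on a second sample, and we use that sample to build a cheaper test.

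\medskip

{\bf Step 3 (cores).} Give each leader $v_k$ two {\it cores} $C_k$ and $C_k'$, both initially empty. Draw $s=8r^2+\lfloor N/r\rfloor$ elements from $W$, independently and uniformly, and process them in turn. Skip a drawn element $u$ if it is a leader, if it already lies in a core, or if it is not certified. Otherwise let $k=\kappa(u)$. If $\bar f(u|C_k)>2\gamma$, add $u$ to $C_k$. If not, but $\bar f(u|C'_k)>2\gamma$, add $u$ to $C_k'$.

\medskip

The cores are pairwise disjoint and contain no leaders. By the argument used for $K$, each core has at most $r$ elements.

\medskip

{\bf Step 4 (blocks).} An element $u\in W$ that is neither a leader nor in a core is a {\it follower} of $v_k$ if
\begin{equation}\label{follower}
\kappa(u)=k,\qquad\bar f(u|C_k)\le4\gamma\qquad\text{and}\qquad\bar f(u|C_k')\le4\gamma.
\end{equation}
Each leader forms a {\it block} together with its two cores and its followers. Remove these blocks from $W$.

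\medskip

Steps 2 and 4 read only $O(\log r)$ coarse entries per element. The next proposition says that they place most elements. Its proof uses the sampling argument of Clarkson \cite{Clarkson}, in the form given by G\"artner--Welzl \cite{GW}.

\begin{prop}\label{prop progress}
Assume \eqref{gap}. Given the set $W$ at the start of a phase, the expected number of elements left after the phase is at most $\min\{N/2,\,2r^4\}$.
\end{prop}

\begin{example}[hidden groups]\normalfont\label{ex groups}
Partition $V$ into $p\ge2$ groups of at least three elements each, and take $c\ge0$ with $c+p\eps\le1$. Set $f(\emptyset)=f(V)=0$, and for a cut $S$ set
\begin{equation*}
f(S)=c+\eps\cdot\#\{\text{groups meeting both $S$ and $V\setminus S$}\}.
\end{equation*}
This is a hypergraph cut function with $\lambda=c$ and $d=c+\eps$. Suppose both tables are exact. Step 1 selects one leader from each group that meets $R$. The marginal contribution of any other member of such a group drops to zero when its leader enters the sequence, and Step 2 locates this drop. Each core receives at most one element, and once both cores of a leader are non-empty, Step 4 collects the entire group. Groups missed by the samples are left to later phases.
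\EndExample
\end{example}

\subsection{The reduced problems}

We run phases as long as $|W|>N_0$. Instead of starting a new phase, we {\it abort} if $L$ phases have already been run, or if the sum of the sizes $N$ over all phases, including the new one, would exceed $40n$. If we reach $|W|\le N_0$, the remaining elements become singleton blocks. This gives a partition $\Pi$ of $V$.

We will show that, with high probability, at most one element lies on the wrong side of a given optimal cut. If this element is a follower, it can change sides at a small price. If it lies in a core, we have to set it free. To this end, number the at most $2r$ core elements within each block. For $1\le i\le2r$, let $\Pi_i$ be obtained from $\Pi$ by making the $i$-th core element of every block, where it exists, a singleton.

\begin{theo}\label{theo reduction}
The algorithm reads $O(n\log r+r^3\log r)$ coarse entries and $O(n/r^2+r^2\log r)$ fine entries, all at sets of size at most $r+1$. Unless it aborts, each $\Pi_i$ has at most $802\,rL$ blocks.

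Under \eqref{gap}, the following holds with probability at least $7/8$. The algorithm does not abort, and for some $1\le i\le2r$ there is a cut $S'$ that is a union of blocks of $\Pi_i$ and satisfies $f(S')\le\lambda+\eps/2$.
\end{theo}

The restriction of $f$ to unions of blocks of $\Pi_i$ again satisfies (A1)--(A3), with the blocks as elements. We call it the $i$-th {\it reduced problem}. The bound on its size does not depend on $n$.

\section{Query complexity}
\label{sec queries}

It remains to solve the reduced problems, and to compare their solutions with the $n$ singletons. Known methods are sufficient for this.

\begin{prop}\label{prop small}
Assume (A1)--(A3) on a ground set of size $q\ge2$.
\begin{itemize}
\item[(a)] With an approximate oracle, $O(q^3)$ calls give a $(q+2)\delta$-optimal cut.
\item[(b)] With a noisy oracle, $q^3\eps^{-2}\log^{O(1)}(q/\beta)$ calls give an $\eps$-optimal cut with probability at least $1-\beta$, for any $0<\beta\le1/2$.
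\end{itemize}
\end{prop}

Part (a) is essentially the result of Narasimhan--Bilmes \cite{NB}, and part (b) is the benchmark from the introduction. The appendix verifies both in the form needed here. Together with Theorem \ref{theo reduction}, they give our main result.

\begin{theo}\label{theo main}
There is an absolute constant $c>0$ such that, under (A1)--(A3), an $\eps$-optimal cut can be found with probability at least $3/4$
\begin{itemize}
\item[(a)] from an approximate oracle with $\delta\le c\,\eps^2/\log(1/\eps)$, using
\begin{equation*}
O\left(n\log(1/\eps)+\eps^{-4}\log^3(1/\eps)\right)\quad\text{calls;}
\end{equation*}
\item[(b)] from a noisy oracle, using
\begin{equation}\label{main bound}
O\left(\frac{n}{\eps^2}\,\log n\,\log(1/\eps)\right)+\widetilde O\left(\eps^{-6}\right)\quad\text{calls.}
\end{equation}
\end{itemize}
In both cases the computation outside the oracle takes $\widetilde O(n)\,\eps^{-O(1)}$ arithmetic operations.
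\end{theo}

\begin{rems}\normalfont
\begin{itemize}
\item The success probability increases to $1-\beta$ if we repeat the algorithm $O(\log(1/\beta))$ times with accuracy $\eps/2$ and compare the outputs.
\item Part (a) says that oracle errors of size $\delta$ cost $O(\sqrt{\delta\log(1/\delta)})$ in the value of the cut, in place of $O(n\delta)$.
\item The linear dependence on $n$ in part (a) is necessary for $\eps<1/2$, even if $\delta=0$. Give all cuts the value 1, except for one hidden singleton and its complement, which have value $1/2$. This function satisfies (A3): if $S$ and $U$ divide $V$ into four non-empty parts, the left-hand side is 2; if they are nested, there is equality; otherwise, the left-hand side is at least 1 and one term on the right vanishes. A call tests at most one candidate for the hidden element.
\end{itemize}
\end{rems}

\section{Learning additive decompositions}
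\label{sec additive}

We turn to the problem of Bogdanov--Wang \cite{BW}. Let $X=(X_1,\ldots,X_n)$ have independent components from which we can sample, and assume query access to a real function $F$ with $\E[F(X)^4]\le1$. The cost of splitting the variables along $S$ is
\begin{equation*}
f_F(S)=\min_{G,H}\,\E\left[\left(F(X)-G(X_S)-H(X_{V\setminus S})\right)^2\right].
\end{equation*}
We recall two facts from \cite{BW}. First, let $F=\sum_{e\subseteq V}F_e$ be the orthogonal decomposition of Efron--Stein \cite{ES}. Then $f_F(S)$ is the sum of $\E[F_e^2]$ over all $e$ that meet both $S$ and $V\setminus S$. Hence $f_F$ is the cut function of a hypergraph of total weight at most 1, and it satisfies (A1)--(A3). Second, for an independent copy $X'$ of $X$,
\begin{equation*}
D_S=F(X)-F(X'_S,X_{V\setminus S})-F(X_S,X'_{V\setminus S})+F(X')
\qquad\text{satisfies}\qquad\E[D_S^2]=4f_F(S).
\end{equation*}
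Minkowski's inequality gives $\E[D_S^4]\le4^4$. Therefore $D_S^2/16$ is a noisy oracle for $f_F/4$, and one call costs four queries to $F$. Applying Theorem \ref{theo main} (b) with accuracy $\eps/4$ gives the following result.

\begin{cor}\label{cor additive}
With probability at least $3/4$, an $\eps$-optimal cut of $f_F$ can be found with a number of queries to $F$ bounded by \eqref{main bound}.
\end{cor}

An algorithm may query $F$ in other patterns, and it may reuse a query for many cuts. A lower bound for the noisy oracle would therefore not cover this problem. We prove one directly.

\begin{theo}\label{theo lower}
Let $n\ge3$ and $\eps\le1/16$. There is a finite alphabet $\Sigma$ for which the following holds, with $X$ uniform on $\Sigma^n$. Any algorithm that finds an $\eps$-optimal cut of $f_F$ with probability at least $2/3$, for every $F:\Sigma^n\to\{-1,1\}$, makes at least $(n-1)/(1500\,\eps^2)$ queries in the worst case.
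\end{theo}

By the simulation above, the noisy oracle problem also needs $\Omega(n/\eps^2)$ calls for $\eps\le1/64$. Thus, Theorem \ref{theo main} (b) and Corollary \ref{cor additive} are optimal up to logarithms for $n\ge\eps^{-4}$.

\medskip

Theorem \ref{theo reduction} preserves one nearly optimal cut. Cuts whose value is well below $d/2$ are all preserved, and exactly.

\begin{prop}\label{prop all}
Unless the algorithm of Section \ref{sec contraction} aborts, every cut $S$ with $2f(S)\le d-\eps$ is a union of blocks of $\Pi$.
\end{prop}

For $f=f_F$ this applies to decompositions with any number of terms. Suppose $F$ is within mean squared error $(d-\eps)/2$ of a sum of functions of disjoint groups of variables. Each group then has at most this cost, so it is a union of blocks of $\Pi$. Example \ref{ex groups} with $c=0$ and $p=\lfloor1/\eps\rfloor$ shows that any partition with the property of Proposition \ref{prop all} may need $\lfloor1/\eps\rfloor$ blocks. The size of $\Pi$ is within a factor $O(\log(1/\eps))$ of this.

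\section{Conclusions}
\label{sec conclusions}

A bounded symmetric submodular function can be minimized over cuts, up to any fixed additive error, from a near-linear number of inexact values. Either a singleton is nearly optimal, or short greedy sequences contract the ground set to a size that depends only on the accuracy. The pairing inequality limits the errors of this contraction to a single element. As a result, the tolerance to worst-case oracle errors is free of the dimension. Under unbiased noise the query complexity is $n/\eps^2$ up to logarithms for $n\ge\eps^{-4}$, a factor $n$ below the lower bound for general submodular functions. The same rate holds for learning the best additive split of a black-box function, which answers the question of Bogdanov--Wang. For $n<\eps^{-4}$, a gap remains between the lower bound $\Omega(n/\eps^2)$ and the upper bound $\widetilde O(\min\{n^3,\eps^{-4}\}/\eps^2)$.

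\newpage
\appendix

\section{Proofs}

{\bf Proof of Corollary \ref{cor sample}.}
Call a set {\it bad} if it has at least two witnesses. We claim that there are no six pairwise disjoint bad sets. Suppose there are, and choose two witnesses for each of them. Mark a pair of these sets if a chosen witness of one lies in the other. Each of the 12 choices marks at most one pair, because the sets are disjoint. As there are 15 pairs, some pair $R_1,R_2$ is unmarked. Among their chosen witnesses, take $u_1$ for $R_1$ and $u_2\ne u_1$ for $R_2$. Then $R_1\cup\{u_1\}$ and $R_2\cup\{u_2\}$ are disjoint, and $J_S$ exceeds $f(S)$ on both. This contradicts Proposition \ref{prop pairing}.

Now take the first $\lfloor N/m\rfloor$ consecutive segments of length $m$ in a uniformly random permutation of $W$. Each has the law of $R$, and at most five are bad. Hence $R$ is bad with probability at most $5/\lfloor N/m\rfloor\le10m/N$.
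\EndProof

\bigskip

{\bf Proof of Proposition \ref{prop greedy}.}
Divide $v_1,\ldots,v_k$ into maximal runs of consecutive elements on the same side of $S$. Let $v_j,\ldots,v_\ell$ be a run, and let $w\notin P_\ell$ lie on the other side. Then $P_\ell\cap S_w\subseteq P_{j-1}$. Identity \eqref{increment}, submodularity and the monotonicity of $J_S$ give
\begin{equation}\label{run}
f(w|P_\ell)+J_S(P_\ell+w)=f(w|P_\ell\cap S_w)+J_S(P_\ell)~\ge~f(w|P_{j-1})+J_S(P_j).
\end{equation}
If $\ell<k$, we may take $w=v_{\ell+1}$, which starts the next run. This yields
\begin{equation*}
a_{\ell+1}+J_S(P_{\ell+1})\ge a_j+J_S(P_j)-\eta.
\end{equation*}
For the first run, $a_1+J_S(P_1)=f(\{v_1\})\ge d$. There are at most $k$ runs, so the starting index $j$ of the last run satisfies $a_j+J_S(P_j)\ge d-(k-1)\eta$. The claim follows by applying \eqref{run} to the last run with $w=u$, and inserting $f(u|P_{j-1})\ge a_j-\eta'$.
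\EndProof

\bigskip

{\bf Proof of Proposition \ref{prop progress}.}
By \eqref{gap}, $f(\{u\})\ge\eps\ge12\gamma$ for every $u$. Hence all sampled elements belong to $A_1$, and $K\ge1$.

{\it Uncertified elements.} Fix $u\in W$ and imagine running Step 1 on $R\cup\{u\}$. Suppose that $u$ does not become a leader in this run. By induction over $j$, the run then has the same leaders as the run on $R$. We show that $u$ is certified. There is an $\ell\in\{1,\ldots,K\}$ such that $u$ belongs to the active sets $A_1,\ldots,A_\ell$ of the imagined run and $\widehat f(u|P_\ell)\le2\gamma$. By \eqref{tables} and submodularity,
\begin{equation*}
\bar f(u|P_j)\le2\gamma+\gamma^2/2+\gamma\le4\gamma\qquad\text{for all $\ell\le j\le K$.}
\end{equation*}
Thus, the bisection always has $k_-<\ell$ and $\bar f(u|P_{k_+})\le4\gamma$. Its result $k=\kappa(u)$ is at most $\ell$ and satisfies the first condition in \eqref{certified}. For $j\le k$ the element $u$ was active when $v_j$ was chosen, so
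\begin{equation*}
\bar f(u|P_{j-1})\ge\widehat f(u|P_{j-1})-2\gamma\ge\widehat f(v_j|P_{j-1})-2\gamma.
\end{equation*}
This is the second condition.

It follows that an uncertified non-leader $u$ lies outside $R$ and is a leader of the run on $R+u$. Draw $u$ uniformly from $W\setminus R$. Given the set $R+u$, the element $u$ is uniform among its $m+1$ members, of which at most $r$ are leaders. Hence the expected number of uncertified non-leaders is at most $(N-m)r/(m+1)\le Nr/m$.

{\it Certified elements.} Condition on $R$. At any moment of Step 3, call a certified element $u$ {\it open} if it lies in no core and
\begin{equation*}
\max\left\{f(u|C_{\kappa(u)}),\,f(u|C'_{\kappa(u)})\right\}>3\gamma.
\end{equation*}
The cores only grow, so by submodularity the number of open elements never increases. Denote its final value by $Z$. By \eqref{tables}, drawing an open element causes an addition to a core. Each of the $s$ draws therefore causes an addition with probability at least $\E[Z]/N$. There are at most $2r^2$ additions, which gives $\E[Z]\le2r^2N/s$.

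A certified element that is not open at the end lies in a core or satisfies \eqref{follower}. Altogether, the expected number of elements left is at most
\begin{equation*}
\frac{Nr}{m}+\frac{2r^2N}{s}.
\end{equation*}
Since $m\ge4r$ and $s\ge8r^2$, this is at most $N/2$. Since $m\ge N/r^3$ and $s\ge N/r$, it is also at most $r^4+2r^3\le2r^4$.
\EndProof

\bigskip

{\bf Proof of Theorem \ref{theo reduction}.}
{\it Cost.} In one phase, Step 1 reads $O(rm)=O(r^2+N/r^2)$ fine entries, and no other fine entries are needed. Steps 2--4 read $O(N\log r+rs)=O(N\log r+r^3)$ coarse entries. There are at most $L$ phases, and their sizes $N$ sum to at most $40n$. Each entry is read at a set $P_j$ or at a core, with at most one element added. There are at most $rL$ leaders in total, so $\Pi_i$ has at most $N_0+2rL=802\,rL$ blocks.

{\it The good event.} Assume \eqref{gap} and fix a cut $S$ with $f(S)=\lambda$. Consider the process without the abort rule, and let $N_t$ be the size of $W$ at the start of phase $t$, with $N_t=0$ if that phase is not run. Proposition \ref{prop progress} gives $\E[N_{t+1}]\le\E[N_t]/2$ and $\E[N_2]\le2r^4$. Hence
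\begin{equation*}
\sum_{t\ge1}\E[N_t]\le2n\qquad\text{and}\qquad\E[N_{L+1}]\le2r^4\,2^{-(L-1)}\le1.
\end{equation*}
By Markov's inequality, the algorithm aborts with probability at most $1/20+1/N_0$.

By Corollary \ref{cor sample}, applied conditionally on the earlier phases, the sample $R$ of a phase has two or more witnesses with probability at most $10m/N\le40r/N_0+10/r^3$. We have $r\ge24$, and thus $L\le r$. The sum over the first $L$ phases is therefore at most $1/20+10/r^2$. All these probabilities add up to less than $1/8$. From now on, assume that the algorithm does not abort and that each sample $R$ has at most one witness.

{\it Two consequences of an error.} Call a core element or a follower {\it misplaced} if $S$ separates it from the leader of its block.

Let $u$ be a misplaced core element, with leader $v_k$. The choice of the leaders and \eqref{tables} give the first assumption of Proposition \ref{prop greedy} with $\eta=\gamma^2$. As $u$ is certified, the second assumption holds with $\eta'=4\gamma$, and $f(u|P_k)\le5\gamma$. Moreover, $k\gamma^2\le\gamma$. Writing $P$ for the set of all leaders of the phase, we obtain
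\begin{equation}\label{error core}
J_S(P+u)\ge J_S(P_k+u)\ge d-10\gamma>d-\eps.
\end{equation}
Next, let $u$ be a misplaced follower, and let $C$ be a core of its block that has no misplaced element. Then $C$ lies entirely on the side opposite to $u$, and \eqref{follower} gives $f(u|C)\le5\gamma$. Hence
\begin{equation}\label{error follower}
J_S(C+u)=f(\{u\})-f(u|C)\ge d-5\gamma>d-\eps.
\end{equation}
We have $d-\eps\ge f(S)$. By Proposition \ref{prop pairing}, no two of the sets $P+u$ and $C+u$ arising in \eqref{error core} and \eqref{error follower} can be disjoint.

{\it At most one element is misplaced.} By \eqref{error core} and $P\subseteq R$, a misplaced core element is a witness for the sample of its phase. So each phase has at most one. Two misplaced core elements from different phases would give disjoint sets in \eqref{error core}, because blocks are removed from $W$. Thus, there is at most one misplaced core element overall, and every block with a leader has a core without misplaced elements.

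Suppose there is a misplaced core element $u_0$, with leader set $P$. A misplaced follower $u$ would give a set $C+u$ as in \eqref{error follower}. This set contains neither a leader nor $u_0$, so it is disjoint from $P+u_0$, a contradiction.

Suppose there is no misplaced core element. Then \eqref{error follower} applies to both cores of each block. Two misplaced followers could be combined with two disjoint cores, even if they belong to the same block. This is again a contradiction.

{\it The cut $S'$.} If no element is misplaced, $S$ is a union of blocks of $\Pi$, and we take $S'=S$. If the only misplaced element is the $i$-th core element of its block, $S'=S$ is a union of blocks of $\Pi_i$. Finally, let the only misplaced element be a follower $u$. By symmetry we may assume that $S$ contains its leader, and hence a core $C$ of its block. Then $S'=S+u$ is a union of blocks of $\Pi$, and
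\begin{equation*}
f(S')=\lambda+f(u|S)\le\lambda+f(u|C)\le\lambda+5\gamma\le\lambda+\eps/2.
\end{equation*}
We have $S'\ne V$, since otherwise $\lambda=f(\{u\})\ge d$, contrary to \eqref{gap}. Every $\Pi_i$ refines $\Pi$, so the claim holds in all three cases.
\EndProof

\bigskip

{\bf Proof of Proposition \ref{prop small}.}
(a) Fix an optimal cut $S$. Order the ground set as $v_1,\ldots,v_q$, where $v_j$ minimizes $\widetilde f(P_{j-1}+v)$ over the remaining elements $v$. This takes $O(q^2)$ calls. The assumptions of Proposition \ref{prop greedy} hold with $k=q-1$, $u=v_q$ and $\eta=\eta'=2\delta$. Here $J_S(P_q)=2f(S)$ and $f(v_q|P_{q-1})=-f(\{v_q\})\le-d$. If $S$ separates $v_{q-1}$ from $v_q$, the proposition gives $2f(S)\ge2d-2q\delta$, so some singleton is $q\delta$-optimal. Otherwise $S$ survives the merging of $v_{q-1}$ and $v_q$.

Record all singletons, merge these two elements, and repeat on the contracted ground set until one element is left. At some stage $S$ separates the merged pair, and at the first such stage a $q\delta$-optimal cut is recorded. Selecting the recorded cut with the smallest value of $\widetilde f$ loses at most another $2\delta$.

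\medskip

(b) We use the median-of-means estimator, which determines a value $f(S)$ up to $\pm\eta$ from $O(\eta^{-2}\log(1/\beta'))$ calls, except with probability $\beta'$.

We first recall Ito's algorithm \cite{Ito}, to check that it only needs second moments. Let $B$ and $U$ be disjoint, $w=|U|\ge1$, and $h(A)=f(B\cup A)$ for $A\subseteq U$. The extension $x\mapsto\int_0^1h(\{i:x_i>\tau\})\,d\tau$ is convex on $[0,1]^U$ and has minimum $\min h$. If $\pi$ orders $x$ decreasingly and $Q_j=\{\pi_1,\ldots,\pi_j\}$, a subgradient at $x$ has entry $h(Q_j)-h(Q_{j-1})$ in position $\pi_j$; see Lov\'asz \cite{Lovasz}. Draw $j$ uniformly from $\{0,\ldots,w\}$, and let $Y$ be the response at $B\cup Q_j$. With unit vectors $\mathbf e_i$, and $\mathbf e_{\pi_0}=\mathbf e_{\pi_{w+1}}=0$, the vector
\begin{equation*}
(w+1)\,Y\left(\mathbf e_{\pi_j}-\mathbf e_{\pi_{j+1}}\right)
\end{equation*}
is unbiased for this subgradient. Its expected squared norm is at most $4(w+1)^2$, because $\E[Y^2]\le2$. After $T$ steps of projected stochastic gradient descent, a uniformly random level set of the average iterate has expected error at most $2(w+1)\sqrt{w/T}$. By Markov's inequality, repetition and selection, $O(w^3\eta^{-2}\log^2(1/\beta'))$ calls minimize $h$ up to $\eta$, except with probability $\beta'$.

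We now apply isolating cuts \cite{LP,CQ,MN}. Set $b=\lceil\log_2q\rceil$ and $\eta=\eps/(b+2)$, and let $S$ be an optimal cut with $|S|\le q/2$. For each $p\in\{2^{-1},\ldots,2^{-b}\}$ perform $O(\log(1/\beta))$ trials, in which each element becomes a terminal independently with probability $p$. One of these values satisfies $1/4<p|S|\le1/2$. For this value, with probability at least $(1-e^{-1/4})/8$, the set $S$ contains exactly one terminal and its complement contains at least one. Hence some trial has this property, except with probability $\beta/2$.

In each trial with at least two terminals, give the terminals distinct binary codes of length $b$. For each position $t$, minimize $f$ up to $\eta$ over the sets whose terminals are exactly those with a 1 in position $t$. For a terminal $v$, let $X_t(v)$ be this solution or its complement, whichever contains $v$. The sets $U_v=\bigcap_tX_t(v)$ are pairwise disjoint. For each $v$, minimize $f$ up to $\eta$ over the sets $A$ with $v\in A\subseteq U_v$, and record the result. It is a cut, since it excludes the other terminals.

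Suppose $v$ is the only terminal in $S$. Put $S^{(0)}=S$ and $S^{(t)}=S^{(t-1)}\cap X_t(v)$. The set $S^{(t-1)}\cup X_t(v)$ has the same terminals as $X_t(v)$, so its value is at least $f(X_t(v))-\eta$; here we use (A2) if $X_t(v)$ is a complement. By (A3), $f(S^{(t)})\le f(S^{(t-1)})+\eta$. Therefore $f(S\cap U_v)\le\lambda+b\eta$, and the cut recorded for $v$ is $(b+1)\eta$-optimal. Selecting among all recorded cuts by estimates of accuracy $\eta/2$ gives an $\eps$-optimal cut.

There are $O(qb\log(1/\beta))$ minimizations and estimates, and we choose $\beta'$ so that all succeed except with probability $\beta/2$. The cost follows from $\sum_v|U_v|^3\le q^3$.
\EndProof

\bigskip

{\bf Proof of Theorem \ref{theo main}.}
We construct a $2\eps$-optimal cut; the theorem follows on replacing $\eps$ by $\eps/2$. Run the algorithm of Section \ref{sec contraction}. Unless it aborts, solve each reduced problem having at least two elements up to error $\eps/2$. The candidates are these solutions and the $n$ singletons. Return the candidate with the smallest estimated value, using estimates of accuracy $\eps/2$.

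If \eqref{gap} fails, a singleton is $\eps$-optimal. If it holds, Theorem \ref{theo reduction} shows that one of the solutions is $\eps$-optimal with probability at least $7/8$. The selection loses at most $\eps$.

\medskip

(a) Use $\widetilde f$ as both tables, and solve the reduced problems by Proposition \ref{prop small} (a). This requires $\delta\le\gamma^2/4$ and $(802\,rL+2)\delta\le\eps/2$, which hold for sufficiently small $c$. The number of calls is $O(n\log r+r^3\log r+r(rL)^3)$.

\medskip

(b) Define the entries of both tables as independent median-of-means estimates, computed when first read and then stored. Let $T_0=O((n+r^3)\log r)$ bound the number of entries read. Choose the sample sizes so that an entry misses its required accuracy with probability at most $1/(24T_0)$. A coarse entry then costs $O(r^2\log T_0)$ calls, and a fine entry costs $O(r^4\log T_0)$ calls.

For the analysis, draw all entries in advance and replace the inaccurate ones by the true values. The corrected tables have the required accuracy and are independent of the samples drawn by the algorithm, so Theorem \ref{theo reduction} applies to them. The actual run agrees with the run on the corrected tables until it reads an inaccurate entry, which happens with probability at most $1/24$.

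Apply Proposition \ref{prop small} (b) with $\beta=1/(48r)$ to each reduced problem, and allow failure probability $1/24$ in the final selection. The total failure probability is at most $1/8+3/24=1/4$. The tables and the selection take
\begin{equation*}
O\left((nr^2+r^6)\,\log r\,\log(nr)\right)
\end{equation*}
calls, and the reduced problems take $2r\cdot\widetilde O(r^3\cdot r^2)=\widetilde O(r^6)$ calls. Distinguishing $n\ge r^4$ from $n<r^4$ gives \eqref{main bound}.

In both parts, the reduction handles only sets of size at most $r+1$. The reduced problems involve $r^{O(1)}$ operations and calls, and the set for each such call is written down in time $O(n)$. This gives the bound on the computation.
\EndProof

\bigskip

{\bf Proof of Theorem \ref{theo lower}.}
We hide one biased coordinate, as in the hide-and-seek problem of Shamir \cite{Shamir}, and we let each query reveal one parity.

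{\it Construction.} Put $q=n-1$ and $\Sigma=\{1,\ldots,M\}\times\{0,1\}$, with $M$ chosen below. Of the first $q$ variables we use only the binary parts $x=(x_1,\ldots,x_q)$. We write $(a,\sigma)$ for the last variable. Given vectors $z_1,\ldots,z_M\in\mathbb F_2^q$, define
\begin{equation*}
F=(-1)^{\sigma+\langle z_a,x\rangle}.
\end{equation*}
Represent a cut by its side $A\subseteq\{1,\ldots,q\}$, $A\ne\emptyset$, that does not contain the last variable. Averaging over $\sigma$ gives $\E[F|X_A]=0$. The conditional expectation $\E[F|X_{V\setminus A}]$ equals $F$ if $z_a$ vanishes on $A$, and it is zero otherwise. By orthogonal projection,
\begin{equation*}
f_F(A)=\frac1M\,\#\{a:~z_a\text{ does not vanish on }A\}.
\end{equation*}
This expression is non-decreasing in $A$.

Under $\p_0$, let all bits of $z_1,\ldots,z_M$ be independent and uniform. Under $\p_i$, $1\le i\le q$, let the $i$-th bit of each vector instead be 1 with probability $1/2-4\eps$. Choose $M$ so large that, under each $\p_i$, all $q$ empirical bit frequencies are within $\eps$ of their means with probability at least $0.99$. On this event $f_F(\{i\})\le1/2-3\eps$, whereas any other $A$ contains some $j\ne i$ and has $f_F(A)\ge1/2-\eps$. A correct algorithm therefore outputs the cut $\{i\}$ with $\p_i$-probability at least $0.65$.

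{\it Information in the queries.} Suppose the algorithm makes at most $T$ queries, and fix its internal randomness. A query reveals only $\langle z_a,x\rangle$. Let $H_a\subseteq\mathbb F_2^q$ be the span of the vectors $x$ previously queried at $a$. If $x\in H_a$, the answer is determined by the history under all laws. Let $x\notin H_a$. Then the answer is conditionally uniform under $\p_0$.

Under $\p_i$, the vector $z_a$ has density $1+8\eps(-1)^{\langle z_a,\mathbf e_i\rangle}$ relative to the uniform law. If $\mathbf e_i\in H_a$, this density is constant given the history. If $\mathbf e_i\notin\operatorname{span}(H_a,x)$, it has mean 1 given the history and either answer. In both cases the answer remains uniform. In the remaining case, $\mathbf e_i$ enters the span with this query, and the answer is 1 with conditional probability $1/2\pm4\eps$. The query then contributes
\begin{equation*}
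-\tfrac12\log(1-64\eps^2)\le64\eps^2
\end{equation*}
to the Kullback--Leibler divergence ${\rm KL}(\p_0\|\p_i)$ between the laws of the transcript.

A subspace contains at most as many unit vectors as its dimension, and the dimensions of the spaces $H_a$ sum to at most $T$. Along any transcript, there are thus at most $T$ pairs $(a,i)$ for which $\mathbf e_i$ enters $H_a$. The chain rule gives $\sum_{i=1}^q{\rm KL}(\p_0\|\p_i)\le64\eps^2T$. By the inequalities of Pinsker and Jensen,
\begin{equation*}
\frac1q\sum_{i=1}^q\p_i(\text{the output is }\{i\})~\le~\frac1q+\sqrt{\frac{32\eps^2T}{q}}.
\end{equation*}
This bound persists after averaging over the internal randomness, and the left-hand side is then at least $0.65$. Since $q\ge2$, we obtain $T\ge0.15^2q/(32\eps^2)\ge q/(1500\,\eps^2)$.
\EndProof

\bigskip

{\bf Proof of Proposition \ref{prop all}.}
Inequalities \eqref{error core} and \eqref{error follower} hold for any cut $S$, as their derivation uses neither the optimality of $S$ nor the good event. If $2f(S)\le d-\eps$, then $J_S(U)\le J_S(V)=2f(S)\le d-\eps$ for every $U$. By \eqref{error core}, no core element is misplaced. By \eqref{error follower}, no follower is misplaced either. Hence every block of $\Pi$ lies on one side of $S$.
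\EndProof

\end{document}
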